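\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of linear convergence for gradient descent\\
in the training of overparameterized shallow networks\\
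with piecewise affine activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide artificial neural networks trained by gradient descent often fit their training data
exactly. Jentzen and Kr\"oger proved a quantitative form of this observation for shallow
networks with biases, vector-valued output, and piecewise affine activation: if a certain
deterministic Gram matrix is positive definite, then with high probability the mean squared
error tends to zero at a linear rate. We give a short, self-contained proof of their main
theorem under weaker conditions on the width and the learning rate. Each training step
multiplies the residual by a matrix built from slopes of the activation function. When every
neuron is assigned its worst possible slopes, the entries of this matrix are bounded by sums
of independent random variables, and Chebyshev's inequality controls all steps at once.
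We also show that, contrary to an additional assertion in their article, pairwise distinct
inputs do not guarantee positive definiteness, and we give the exact criterion for inputs
with positive coordinates.
\end{abstract}

\begin{center}
gradient descent, overparameterization, Gram matrix, bracketing
\end{center}

\tableofcontents

\section{Introduction}\label{sec:intro}

The empirical risk of an \emph{artificial neural network} (ANN) with piecewise affine
activation is in general neither convex nor differentiable. Classical optimization theory
therefore does not explain why \emph{gradient descent} (GD) so often reduces this risk to
zero. An explanation is available in the overparameterized regime. There each neuron moves
very little, and the outputs of the ANN evolve almost as in a linear least squares problem
(cf., e.g., Jacot et al.~\cite{JGH}, Li \& Liang \cite{LL}, and the references therein).

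For shallow ANNs with \emph{rectified linear unit} (ReLU) activation and fixed output weights,
linear convergence of GD was proved by Du et al.~\cite{DZPS}. There are refinements which
reduce the required width (cf.\ Song \& Yang \cite{SY} and Oymak \& Soltanolkotabi
\cite{OS2}), refinements which allow larger learning rates (cf.\ Wu et al.~\cite{WDW}), and
finer descriptions of the residual (cf.\ Arora et al.~\cite{ADHLW}). There is a short proof
for deep ANNs which relies on training the output weights and so does not apply when they are
fixed (cf.\ Nguyen \cite{Ng}), and there is a machine-checked proof for gradient flow with
smooth activation (cf.\ Zhu \cite{Zhu}). Jentzen \& Kr\"oger \cite{JK} extended \cite{DZPS}
to piecewise affine activations, vector-valued outputs, trained biases, and Gaussian output
weights.

The purpose of this article is to give a simpler proof of their main result,
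\cite[Theorem~4.3]{JK}. We recover it with all of its explicit constants in
Corollary~\ref{cor:JK}, as a consequence of the stronger Theorem~\ref{thm:main}. We first
state the special case which corresponds to \cite[Theorem~1.1]{JK}. A \emph{kink} of a
piecewise affine function is a point at which it is not differentiable.

\begin{theorem}\label{thm:intro}
Let $d,D\in\N$, $\mf C\in[1,\infty)$, let $\sigma\in C(\R,\R)$ be piecewise affine with
finitely many pieces and not affine, and let $g$ be the left derivative of $\sigma$. Then
there exists $\Lambda\in(0,1)$ with the following property. Let $m,N\in\N$,
$\gamma\in(0,\Lambda]$, $\varepsilon\in(0,1)$, let
$x_1,\dots,x_m\in[\mf C^{-1},\mf C]^d$ be pairwise distinct, and let
$y_1,\dots,y_m\in[-\mf C,\mf C]^D$. For
$\theta=(W,B,a,\mf B)\in(\R^d)^N\times\R^N\times(\R^D)^N\times\R^D$ let
\begin{equation}
 \mathcal L(\theta)=\frac1m\sum_{i=1}^m
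 \Bigl\lVert \mf B+\sum_{k=1}^N a_k\,\sigma\bigl(\ip{W_k}{x_i}+B_k\bigr)-y_i\Bigr\rVert^2 .
\end{equation}
Let $\Theta(0)$ consist of independent weights $W_k(0)\sim\mathcal N(0,\frac2dI_d)$,
$a_k\sim\mathcal N(0,\frac2NI_D)$ and zero biases, and let
$\Theta(n+1)=\Theta(n)-\gamma\,\Pi\,(\nabla_{\!-}\mathcal L)(\Theta(n))$ for $n\in\N_0$, where
$\nabla_{\!-}$ is the vector of left partial derivatives and $\Pi$ sets the $a$-coordinates to
zero. Let $\lambda_m$ be the smallest eigenvalue of the $m\times m$ matrix with entries
\begin{equation}\label{eq:introgram}
 \bigl(2+2\ip{x_i}{x_j}\bigr)\,
 \E\bigl[g(\ip{W_1(0)}{x_i})\,g(\ip{W_1(0)}{x_j})\bigr].
\end{equation}
Then
\begin{enumerate}[(i)]
\item\label{it:intro1} we have $\lambda_m\ge0$, with equality if and only if $0$ is the only
 kink of $\sigma$ and three of the inputs lie on one line through the origin, and
\item\label{it:intro2} if $\lambda_m>0$ and
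 $N\ge\Lambda^{-1}\varepsilon^{-1}m^4\lambda_m^{-4}$, then
 \begin{equation}
  \P\Bigl(\forall\,n\in\N_0\colon\ \mathcal L(\Theta(n))\le
  \bigl(1-\tfrac{\gamma\lambda_m}{m}\bigr)^{2n}\mathcal L(\Theta(0))\Bigr)\ge1-\varepsilon .
 \end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is deduced from Theorem~\ref{thm:main} and Lemma~\ref{lem:positive} in
Section~\ref{sec:qualitative}. The numbers $d$, $N$, and $D$ are the sizes of the three layers,
$m$ is the number of training pairs, and $\gamma$ is the learning rate. The function
$\mathcal L$ is the mean squared error, and the process $\Theta$ trains all parameters except
the output weights $a_k$. In \cite[Theorem~1.1(ii)]{JK} the conclusion of item~\ref{it:intro2}
is stated with the exponent $n$ in place of $2n$ and under the conditions
\begin{equation}
 \gamma<\Lambda\varepsilon^2m^{-1}\min\{\lambda_m,\lambda_m^{-1}\}
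 \qquad\text{and}\qquad
 N\ge\Lambda^{-1}\varepsilon^{-4}m^7\max\{\lambda_m^{-1},\lambda_m^{-5}\}.
\end{equation}
These conditions presuppose $\lambda_m>0$ and imply ours, so item~\ref{it:intro2} contains that
statement.

Item~\ref{it:intro1} is a correction. In \cite[Theorem~1.1(i)]{JK} it is asserted that
$\lambda_m>0$ for all pairwise distinct inputs, and this is false. For the ReLU activation,
$d=1$, and $(x_1,x_2,x_3)=(1,2,3)$, the matrix in \eqref{eq:introgram} has the entries
$1+x_ix_j$ and annihilates $(1,-2,1)$. The proof of \cite[Lemma~2.13]{JK} separates hyperplanes
in the joint space of weights and biases, whereas the initial distribution is concentrated on
the subspace of zero biases (cf.\ Holzm\"uller \& Steinwart \cite{HS} for a related effect of
this initialization). The main result \cite[Theorem~4.3]{JK} assumes positivity and is not
affected.

We now describe the simplification. The proofs in \cite{DZPS,JK,SY,WDW} follow a random Gram
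matrix along the trajectory and expand the squared residual. They separately estimate
\begin{enumerate}[(a),itemsep=0pt]
\item the distance of the initial Gram matrix from its mean,
\item the change of the Gram matrix during training,
\item the error in one step caused by neurons which cross a kink, and
\item the term of second order in the learning rate.
\end{enumerate}
To handle Gaussian output weights, \cite{JK} also needs subexponential tail bounds and a bound
on the largest weight. In \cite{OS2} the Jacobian is averaged along each step, but its norm,
its smallest singular value at initialization, and its change during training are still
estimated separately, with tools from random matrix theory.

Here a single estimate, Lemma~\ref{lem:uniform}, takes the place of (a)--(d). We write a GD
step exactly in terms of a \emph{secant matrix}, to which each neuron contributes products of
two slopes. These contributions depend on one another through the training process. Their worst
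cases, however, depend only on the initial weights of the respective neurons and are therefore
independent. One mean and one variance then show that every secant matrix which can occur is
close to the same deterministic matrix. No random Gram matrix has to be tracked, no remainder
term arises, and the only tail bounds are those of Markov and Chebyshev.

Several ingredients are taken from earlier work. The induction which links geometric decay to
small movements, and the observation that few neurons start near a kink, come from
\cite{DZPS,LL}. The recursion in Lemma~\ref{lem:recursion} is the average Jacobian identity of
Oymak \& Soltanolkotabi \cite{OS1,OS2}, written with difference quotients. The comparison with
a deterministic linear iteration appears in \cite{ADHLW,WDW}. Bounding a whole family of sums by
finitely many sums of independent variables is the classical bracketing method (cf., e.g.,
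\cite[Section~19.2]{vdV}). Song \& Yang \cite{SY} use independence across neurons within step
(b), and for the model of \cite{DZPS} they already obtain a width of order $m^4\lambda_m^{-4}$
up to logarithms, with a better dependence on $\varepsilon$ than ours. What we have not found in
the literature is the direct bracketing of the secant matrix, which makes the separate steps
unnecessary.

Section~\ref{sec:framework} introduces the setting and the recursion, and settles the question
of positivity. Section~\ref{sec:random} contains the two probabilistic estimates.
Section~\ref{sec:error} combines them with the recursion to prove convergence.

\section{Mathematical framework for the gradient descent (GD) process}\label{sec:framework}

Setting~\ref{set} describes the GD process in the generality of \cite[Setting~2.7]{JK}, and
Lemma~\ref{lem:recursion} rewrites it as a recursion for the residual. Lemma~\ref{lem:positive}
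is needed only for item~\ref{it:intro1} of Theorem~\ref{thm:intro} and plays no role in the
convergence proof. We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the
spectral norm of a matrix. The indices $i,j$ range over $\{1,\dots,m\}$ and the index $k$ ranges
over $\{1,\dots,N\}$.

\subsection{Description of the GD process}

\begin{setting}\label{set}
Let $d,N,D,m,L\in\N$, $\alpha,\beta,\gamma,\ell,c,C\in(0,\infty)$, $\mf s,\mf t\in\R^{L+1}$, and
$-\infty=b_0<b_1<\dots<b_{L+1}=\infty$. Let $\sigma\in C(\R,\R)$ and
$g\colon\R\to[-\ell,\ell]$ satisfy $\sigma(v)=\mf s_hv+\mf t_h$ and $g(v)=\mf s_h$ for
$h\in\{1,\dots,L+1\}$, $v\in(b_{h-1},b_h)$. Let $x_i\in\R^d$, $y_i\in\R^D$ with
$c\le\norm{x_i}\le C$, and put $z_i=(x_i,1)$, $\kappa=1+C^2$, and $\eta=2\gamma/m$.

Let $W_k(0)\sim\mathcal N(0,\alpha I_d)$ and $a_k\sim\mathcal N(0,\beta I_D)$,
$k\in\{1,\dots,N\}$, be independent, let $B_k(0)=0\in\R$ and $\mf B(0)=0\in\R^D$, and for
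$n\in\N_0$ let
\begin{gather}
 u_{k,i}(n)=\ip{W_k(n)}{x_i}+B_k(n),\qquad
 r_i(n)=\mf B(n)+\sum_k a_k\,\sigma(u_{k,i}(n))-y_i,\\
 \bigl(W_k(n+1),B_k(n+1)\bigr)=\bigl(W_k(n),B_k(n)\bigr)
  -\eta\sum_j\ip{a_k}{r_j(n)}\,g(u_{k,j}(n))\,z_j,\label{eq:hidden}\\
 \mf B(n+1)=\mf B(n)-\eta\sum_j r_j(n).\label{eq:outer}
\end{gather}
Let $r(n)=(r_1(n),\dots,r_m(n))\in\R^{Dm}$ and $\mathcal E(n)=\frac1m\norm{r(n)}^2$. Let
$\lambda$ be the smallest eigenvalue of the matrix $G\in\R^{m\times m}$ with entries
$G_{i,j}=\ip{z_i}{z_j}\,\E[g(u_{1,i}(0))\,g(u_{1,j}(0))]$, and put
\begin{equation}
 \mu=\beta N\lambda,\qquad
 M=\sum_i\Bigl(\beta ND\bigl(\alpha\norm{\mf s}^2\norm{x_i}^2+\norm{\mf t}^2\bigr)
   +\norm{y_i}^2\Bigr).
\end{equation}
For $\varphi,\psi\in\R^{N\times m}$ let $\mathbf G,Q,K(\varphi,\psi)\in\R^{Dm\times Dm}$ be the
matrices with the $D\times D$ blocks
\begin{equation}\label{eq:K}
 \mathbf G_{i,j}=\beta N\,G_{i,j}\,I_D,\qquad Q_{i,j}=I_D,\qquad
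 K(\varphi,\psi)_{i,j}=\ip{z_i}{z_j}\sum_k\varphi_{k,i}\,\psi_{k,j}\,a_ka_k^\top .
\end{equation}
\end{setting}

In \cite{JK} the width $N$ is called $\mf d$, the vectors $a_k$ are the columns of $\mf W$, and
$\lambda$ is written $\boldsymbol\lambda$. We call $b_1,\dots,b_L$ the \emph{breakpoints} and
$K(\varphi,\psi)$ a \emph{secant matrix}. Note that $\sigma$ is $\ell$-Lipschitz, that
$\abs{\ip{z_i}{z_j}}\le\kappa$, and that for all $v\in\R^m$ we have
\begin{equation}\label{eq:form}
 \ip{v}{Gv}=\E\Bigl[\Bigl\lVert\sum_jv_j\,g(\ip{W_1(0)}{x_j})\,z_j\Bigr\rVert^2\Bigr].
\end{equation}
Since $u_{1,i}(0)$ is almost surely not a breakpoint, it follows that
\begin{equation}\label{eq:lambda}
 0\le\lambda\le G_{i,i}\le\kappa\min\{\ell^2,\norm{\mf s}^2\}.
\end{equation}

\subsection{An exact recursion for the residual}

\begin{lemma}\label{lem:recursion}
Assume Setting~\ref{set} and let $n\in\N_0$. Put $\psi_{k,i}(n)=g(u_{k,i}(n))$ and
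\begin{equation}
 \varphi_{k,i}(n)=\frac{\sigma(u_{k,i}(n+1))-\sigma(u_{k,i}(n))}{u_{k,i}(n+1)-u_{k,i}(n)},
\end{equation}
where $\varphi_{k,i}(n)=\psi_{k,i}(n)$ if the denominator vanishes. Then
\begin{enumerate}[(i)]
\item\label{it:move} we have
 $\abs{u_{k,i}(n+1)-u_{k,i}(n)}\le\eta\kappa\ell\sqrt m\,\norm{a_k}\,\norm{r(n)}$ for all
 $k,i$, and
\item\label{it:rec} we have $r(n+1)=\bigl(I-\eta Q-\eta K(\varphi(n),\psi(n))\bigr)\,r(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
The scalar product of \eqref{eq:hidden} with $z_i$ reads
\begin{equation}\label{eq:du}
 u_{k,i}(n+1)-u_{k,i}(n)=-\eta\sum_j\ip{z_i}{z_j}\,\psi_{k,j}(n)\,a_k^\top r_j(n).
\end{equation}
The Cauchy--Schwarz inequality gives item~\ref{it:move}. For item~\ref{it:rec}, multiply
\eqref{eq:du} by $\varphi_{k,i}(n)\,a_k$, sum over $k$, and add \eqref{eq:outer}.
\end{proof}

\subsection{Positive definiteness of the deterministic Gram matrix}

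The next proof adapts the argument of \cite[Theorem~3.1]{DZPS}, which examines jumps across
hyperplanes.

\begin{lemma}\label{lem:positive}
Assume Setting~\ref{set}, let $x_1,\dots,x_m$ be pairwise distinct, and let $\sigma$ not be
affine.
\begin{enumerate}[(i)]
\item\label{it:pos} If $\sigma$ has a kink other than $0$, or if no line through the origin
 contains three inputs, then $\lambda>0$.
\item\label{it:zero} If $0$ is the only kink of $\sigma$ and three inputs are positive multiples
 of one another, then $\lambda=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
The values of $g$ at the breakpoints do not affect $G$, so we may take $g$ to be the left
derivative of $\sigma$. By \eqref{eq:form}, we have $\lambda=0$ if and only if for some $v\ne0$
the function $\Psi(w)=\sum_jv_j\,g(\ip{w}{x_j})\,z_j$ vanishes for almost all $w\in\R^d$. In
item~\ref{it:zero} the three factors $g(\ip{w}{x_j})$ coincide and the three vectors $z_j$ lie
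in a two-dimensional subspace. A linear relation among them provides such a $v$.

For item~\ref{it:pos}, suppose that such a $v$ exists, and discard all indices $j$ with $v_j=0$.
Let $x_i$ be a remaining input of smallest norm, let $b$ be a kink of largest absolute value,
and let $H=\{w\colon\ip{w}{x_i}=b\}$. The $j$th term of $\Psi$ is locally constant outside the
hyperplanes $\{w\colon\ip{w}{x_j}=b'\}$, where $b'$ runs through the kinks. Such a hyperplane
equals $H$ only if $(x_j,b')=t\,(x_i,b)$ for some $t\in\R$. If $b\ne0$, the choices of $i$ and
$b$ force $\abs t=1$. If $b=0$, then $0$ is the only kink, and by assumption $\R x_i$ contains
at most two inputs. In both cases at most two indices $j$ give rise to $H$.

Choose a point of $H$ which lies on none of the finitely many hyperplanes different from $H$.
Near this point $\Psi$ is constant, and hence zero, on each side of $H$. Its jump across $H$ is
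a linear combination of at most two of the $z_j$, in which $z_i$ has the coefficient
$v_i\,(g(b+)-g(b-))\ne0$. This jump cannot vanish, because two distinct vectors with last
coordinate $1$ are linearly independent. This contradiction proves item~\ref{it:pos}.
\end{proof}

\section{Analysis of the random initialization}\label{sec:random}

Both results of this section concern only the initial weights. Lemma~\ref{lem:initial} is the
moment computation behind \cite[Lemma~3.3]{JK}, which we repeat to keep the article
self-contained. Lemma~\ref{lem:uniform} is the central estimate.

\subsection{The error at initialization}

\begin{lemma}\label{lem:initial}
Assume Setting~\ref{set}. Then $\E[\norm{r(0)}^2]\le M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:initial}]
The $a_k$ are centered and independent of each other and of the hidden weights, so
$\E[\norm{r_i(0)}^2]=\beta ND\,\E[\sigma(u_{1,i}(0))^2]+\norm{y_i}^2$. Since
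$\sigma(v)^2\le\sum_h(\mf s_hv+\mf t_h)^2$ and $u_{1,i}(0)\sim\mathcal N(0,\alpha\norm{x_i}^2)$,
the last expectation is at most $\alpha\norm{\mf s}^2\norm{x_i}^2+\norm{\mf t}^2$. Summing over
$i$ gives the claim.
\end{proof}

\subsection{A uniform estimate for secant matrices}

\begin{definition}[Admissible slopes]\label{def:admissible}
Assume Setting~\ref{set} and $\lambda>0$, and put
\begin{equation}\label{eq:rho}
 \rho=\frac{c\lambda\sqrt{\alpha/\beta}}{24\,\kappa\ell^2LD^{3/2}m},\qquad
 U_{k,i}=\bigl\{v\in\R\colon\abs{v-u_{k,i}(0)}\le\rho\norm{a_k}\bigr\}.
\end{equation}
We call $\varphi\in[-\ell,\ell]^{N\times m}$ \emph{admissible} if
$\varphi_{k,i}=g(u_{k,i}(0))$ whenever the interval $U_{k,i}$ contains no breakpoint. We denote
by $A$ the event that $\norm{K(\varphi,\psi)-\mathbf G}\le\mu/2$ for all admissible
$\varphi,\psi$.
\end{definition}

\begin{lemma}\label{lem:uniform}
Assume Setting~\ref{set} and $\lambda>0$. Then
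$\P(A)\ge1-96\,\kappa^2\ell^4D^4m^4/(N\lambda^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $\tau=\beta\lambda/(4Dm)$. Fix a sign $\pm$ and the entry $(p,q)$ of the block $(i,j)$. Let
$F_k$ be the event that $U_{k,i}\cup U_{k,j}$ contains a breakpoint, and put
\begin{equation}
\begin{gathered}
 \zeta_k=\pm\ip{z_i}{z_j}\,g(u_{k,i}(0))\,g(u_{k,j}(0))\,a_{k,p}a_{k,q},\qquad
 e_k=\kappa\ell^2\abs{a_{k,p}a_{k,q}},\\
 \xi_k=e_k\ \text{ on }F_k,\qquad \xi_k=\zeta_k\ \text{ outside }F_k .
\end{gathered}
\end{equation}
The $\xi_k$ are independent and identically distributed, as each is the same function of
$(W_k(0),a_k)$. Comparing term by term with \eqref{eq:K}, we obtain for all admissible
$\varphi,\psi$ simultaneously that
\begin{equation}\label{eq:bracket}
 \pm\bigl(K(\varphi,\psi)_{i,j}-\mathbf G_{i,j}\bigr)_{p,q}
 \le\sum_k\bigl(\xi_k-\E[\zeta_k]\bigr)
 =N\,\E[\xi_1-\zeta_1]+\sum_k\bigl(\xi_k-\E[\xi_k]\bigr).
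\end{equation}

The variables $u_{1,i}(0)$ and $u_{1,j}(0)$ are independent of $a_1$, and each has a density
bounded by $1/(c\sqrt{2\pi\alpha})$. Hence
$\P(F_1\mid a_1)\le4L\rho\norm{a_1}/(c\sqrt{2\pi\alpha})$. Moreover, $\abs{\zeta_1}\le e_1$,
$\E[e_1^2]\le3\kappa^2\ell^4\beta^2$, and $\E[\norm{a_1}^2]=D\beta$. The Cauchy--Schwarz
inequality and \eqref{eq:rho} therefore give
\begin{equation}
 \E[\xi_1-\zeta_1]\le2\,\E\bigl[e_1\,\P(F_1\mid a_1)\bigr]
 \le\frac{8L\rho\,\kappa\ell^2\beta\sqrt{3D\beta}}{c\sqrt{2\pi\alpha}}
 =\frac{\beta\lambda}{\sqrt{6\pi}\,Dm}\le\tau .
\end{equation}
Since $\abs{\xi_1}\le e_1$, Chebyshev's inequality shows that the last sum in \eqref{eq:bracket}
exceeds $N\tau$ with probability at most
\begin{equation}
 \frac{\E[e_1^2]}{N\tau^2}\le\frac{48\,\kappa^2\ell^4D^2m^2}{N\lambda^2}.
\end{equation}
There are $2D^2m^2$ choices of the sign and the entry. Outside the union of the corresponding
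exceptional events, every entry of $K(\varphi,\psi)-\mathbf G$ has absolute value at most
$2N\tau=\mu/(2Dm)$ for all admissible $\varphi,\psi$. The spectral norm of this $Dm\times Dm$
matrix is then at most $\mu/2$.
\end{proof}

\section{Error analysis for the GD process}\label{sec:error}

Proposition~\ref{prop:pathwise} shows that GD converges on the event $A$ unless the initial
residual is large. Adding up the two exceptional probabilities gives the main result,
Theorem~\ref{thm:main}. We then deduce \cite[Theorem~4.3]{JK} and Theorem~\ref{thm:intro}.

\subsection{Quantitative pathwise error analysis}

\begin{proposition}\label{prop:pathwise}
Assume Setting~\ref{set}, $\lambda>0$, and $2\gamma(1+\beta N\kappa\ell^2)\le1$. Put
$\vartheta=1-\gamma\mu/m$ and $R=\rho\mu/(2\kappa\ell\sqrt m)$
(cf.\ Definition~\ref{def:admissible}). Then $\vartheta\in[\frac12,1)$, and on the event
$A\cap\{\norm{r(0)}\le R\}$ we have $\norm{r(n)}\le\vartheta^n\norm{r(0)}$ for all $n\in\N_0$.
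\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:pathwise}]
Let $\mathbf 1=(1,\dots,1)\in\R^m$. The symmetric matrix
$\mathbf G+Q=(\beta NG+\mathbf 1\mathbf 1^\top)\otimes I_D$ has its eigenvalues between $\mu$
and $\operatorname{tr}(\beta NG+\mathbf 1\mathbf 1^\top)$. By \eqref{eq:lambda} this trace is at
most $m(1+\beta N\kappa\ell^2)\le1/\eta$. Hence $\vartheta=1-\eta\mu/2\in[\frac12,1)$, and on
$A$ we have for all admissible $\varphi,\psi$ that
\begin{equation}\label{eq:contraction}
 \norm{I-\eta Q-\eta K(\varphi,\psi)}\le\norm{I-\eta(\mathbf G+Q)}+\tfrac{\eta\mu}2
 \le1-\eta\mu+\tfrac{\eta\mu}2=\vartheta .
\end{equation}

We argue by induction, the case $n=0$ being trivial. Suppose that
$\norm{r(\nu)}\le\vartheta^\nu\norm{r(0)}$ for all $\nu\le n$. Item~\ref{it:move} of
Lemma~\ref{lem:recursion} yields
\begin{equation}
 \sum_{\nu=0}^n\abs{u_{k,i}(\nu+1)-u_{k,i}(\nu)}
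 \le\frac{\eta\kappa\ell\sqrt m\,R}{1-\vartheta}\,\norm{a_k}=\rho\norm{a_k},
\end{equation}
so both $u_{k,i}(n)$ and $u_{k,i}(n+1)$ lie in $U_{k,i}$. If this interval contains no
breakpoint, then $\varphi_{k,i}(n)=\psi_{k,i}(n)=g(u_{k,i}(0))$, and in any case both numbers
lie in $[-\ell,\ell]$. Thus $\varphi(n)$ and $\psi(n)$ are admissible. Item~\ref{it:rec} of
Lemma~\ref{lem:recursion} and \eqref{eq:contraction} now give
$\norm{r(n+1)}\le\vartheta\norm{r(n)}$.
\end{proof}

\subsection{Quantitative probabilistic error analysis}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set}, $\lambda>0$, and $2\gamma(1+\beta N\kappa\ell^2)\le1$, and put
\begin{equation}
 \delta=\frac{\kappa^4\ell^6L^2D^3m^3M}{\alpha\beta c^2N^2\lambda^4}.
\end{equation}
Then
\begin{equation}
 \P\Bigl(\forall\,n\in\N_0\colon\ \mathcal E(n)\le
 \bigl(1-\tfrac{\gamma\beta N\lambda}{m}\bigr)^{2n}\mathcal E(0)\Bigr)\ge1-2400\,\delta .
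\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $R$ in Proposition~\ref{prop:pathwise} equals
$cN\lambda^2\sqrt{\alpha\beta}/(48\,\kappa^2\ell^3L(Dm)^{3/2})$. Lemma~\ref{lem:initial} and
Markov's inequality thus give $\P(\norm{r(0)}>R)\le M/R^2=2304\,\delta$. Next, we have
$M\ge\alpha\beta NDmc^2\norm{\mf s}^2$, and \eqref{eq:lambda} gives
$\lambda^2\le\kappa^2\ell^2\norm{\mf s}^2$. Therefore
$\delta\ge\kappa^2\ell^4D^4m^4/(N\lambda^2)$, and Lemma~\ref{lem:uniform} shows that
$\P(A)\ge1-96\,\delta$. The claim follows from Proposition~\ref{prop:pathwise}.
\end{proof}

The following corollary is \cite[Theorem~4.3]{JK} in our notation.

\begin{corollary}\label{cor:JK}
Assume Setting~\ref{set} and $\lambda>0$, let $\varepsilon\in(0,1)$, and suppose that
\begin{gather}
 \gamma<\min\Bigl\{\frac{\beta N\lambda}{8\,(6\beta ND^2\kappa\ell^2\varepsilon^{-1}+1)^2Dm},\
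   \frac{m}{\beta N\lambda}\Bigr\},\label{eq:JK1}\\
 N\ge\frac{32\,\kappa Dm}{\lambda}\ln\Bigl(\frac{12D^2m^2}{\varepsilon}\Bigr)
   \max\Bigl\{\frac{4\kappa\norm{\mf s}^4Dm}{\lambda},\ \ell\Bigr\},\label{eq:JK2}\\
 \frac1N\ln\Bigl(\frac{12DN}{\varepsilon}\Bigr)\le
   \frac{\pi\alpha\beta Nc^2\varepsilon^3\lambda^4}{2^{17}\,3^3\,\kappa^4\ell^6L^2MD^5m^5}.
   \label{eq:JK3}
\end{gather}
Then
\begin{equation}
 \P\Bigl(\forall\,n\in\N_0\colon\ \mathcal E(n)\le
 \bigl(1-\tfrac{\gamma\beta N\lambda}{m}\bigr)^{n}\mathcal E(0)\Bigr)\ge1-\varepsilon .
\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:JK}]
Let $T=\beta N\kappa\ell^2$. By \eqref{eq:lambda} and \eqref{eq:JK1} we have
$\gamma<T/(8(1+T)^2)$, so $2\gamma(1+T)\le1$. The logarithm in \eqref{eq:JK3} is at least $1$,
so $\delta\le\pi\varepsilon^3/(2^{17}3^3)\le\varepsilon/2400$. Theorem~\ref{thm:main} gives the
claim, because $1-\gamma\beta N\lambda/m\in[\frac12,1)$. Condition \eqref{eq:JK2} is not needed.
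\end{proof}

\subsection{Qualitative probabilistic error analysis}\label{sec:qualitative}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
All coordinates of $z_i=(x_i,1)$ are positive, so decreasing a coordinate of $(W_k,B_k)$
decreases $\ip{W_k}{x_i}+B_k$. The left gradient of $\sigma(\ip{W_k}{x_i}+B_k)$ with respect to
$(W_k,B_k)$ is therefore $g(\ip{W_k}{x_i}+B_k)\,z_i$. The risk is a smooth function of these
activations, of $a$, and of $\mf B$. By the chain rule, $\Theta$ obeys \eqref{eq:hidden} and
\eqref{eq:outer}. Thus Setting~\ref{set} holds with
\begin{equation}
 \alpha=\tfrac2d,\qquad\beta=\tfrac2N,\qquad c=\mf C^{-1},\qquad C=\sqrt d\,\mf C,\qquad
 \ell=\max\nolimits_h\abs{\mf s_h},
\end{equation}
and we have $\mathcal E(n)=\mathcal L(\Theta(n))$ and $\beta N\lambda=2\lambda=\lambda_m$.

Inputs with positive coordinates which lie on one line through the origin are positive multiples
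of one another. Item~\ref{it:intro1} hence follows from \eqref{eq:lambda} and
Lemma~\ref{lem:positive}.

Now let $\lambda_m>0$. Since $\beta N=2$, we have
$M\le mD\,(2\alpha C^2\norm{\mf s}^2+2\norm{\mf t}^2+\mf C^2)$. Consequently
$2400\,\delta\le\Gamma m^4/(N\lambda_m^4)$ for a constant $\Gamma\in(0,\infty)$ which depends
only on $d$, $D$, $\mf C$, and $\sigma$. Theorem~\ref{thm:main} proves item~\ref{it:intro2} with
$\Lambda=\min\{\Gamma^{-1},(2+4\kappa\ell^2)^{-1}\}$.
\end{proof}

\end{document}
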